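# Little Lost in Coupling: L-lag Bounds Are Nearly Sharp for Log-Concave Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An L-lag coupling turns the meeting time of two Markov chains into an upper bound on the error of Markov chain Monte Carlo. When the bound is large, the user cannot tell whether the chain or the coupling is at fault. We prove a converse for data augmentation samplers with a fixed-covariance Gaussian update and a log-concave joint law, a class that contains the Albert–Chib probit sampler for every data set with a proper posterior. Let $d$ be the dimension, and let $T$ be the true total variation mixing time from a typical starting point. For a standard tuning-free coupling and a large enough lag, the L-lag bound reproduces the true error curve, to any fixed accuracy, after a delay of $O(T\log\log d+\log d)$ iterations. The constants are universal. No strong convexity, drift condition, or contraction rate is assumed. Conversely, no Markovian coupling, with any lag, certifies convergence before iteration $T$, even with the control variates of Craiu and Meng. The main step shows that total variation mixing limits, independently of $d$, the number of directions in which common random numbers contract slowly.

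## 1. If the Bound Is Large, Should We Blame the Chain or the Coupling?

### 1.1 Coupling Bounds – A One-Way Street?

Let $\{X_t\}$ and $\{Y_t\}$ be Markov chains with kernel $P$, target $\pi$, and common marginal laws $\pi_t$. In an L-lag coupling, the pair $(X_{t+L},Y_t)$ moves by a *Markovian coupling*: a kernel on pairs whose marginals are $P$ and which keeps equal states equal. Let $\tau$, assumed finite, be the first $t$ with $X_{t+L}=Y_t$, and put $J_{k,L}=\max\{0,\lceil(\tau-k)/L\rceil\}$. Then

$$
\epsilon_k:=d_{\rm TV}(\pi_k,\pi)\ \le\ B_{k,L}\ \le\ \mathrm E[J_{k,L}]=\sum_{j\ge0}\Pr(\tau>k+jL),\tag{1.1}
$$

where $B_{k,L}=\sum_{j\ge1}\min\{\Pr(J_{k,L}\ge j),\Pr(J_{k,L}\le j)\}$. The outer inequality is due to Biswas et al. (2019), who built on Glynn and Rhee (2014) and Jacob et al. (2020). Craiu and Meng (2020) obtained the middle term from control variates. They stressed that $\epsilon_k$ belongs to the chain while the bounds belong to the coupling, and they closed by asking how much further one can go.

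To answer such a question one needs an inequality in the opposite direction, and in general there is none. Maximal couplings exist (Griffeath, 1975), but they use the very laws we are trying to assess. Markovian couplings can miss the true rate (Burdzy and Kendall, 2000), and all of them can be exponentially slow for a rapidly mixing chain (Kumar and Ramesh, 2001). The classical exception is a monotone chain. There, Propp and Wilson (1996) bound the coupling time by the worst-case mixing time multiplied by the logarithm of the height of the partial order. Few posterior samplers are monotone.

### 1.2 Convexity – A Substitute for Order?

Let $\nu$ be any log-concave probability measure on $\mathbb R^d$, possibly degenerate. Take independent $S\sim\nu$ and $\xi\sim N(0,I)$, and let $\pi$ be the law of $X=S+\xi$. We study the data augmentation kernel $P$ that moves $x$ to $X'$ by drawing

$$
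S\sim\nu_x(ds)\propto e^{-|x-s|^2/2}\,\nu(ds),\qquad X'\sim N(S,I).\tag{1.2}
$$

Up to an affine change of variables, this covers the probit sampler of Albert and Chib (1993). It also covers the proximal sampler (Lee et al., 2021; Chen et al., 2022), for every log-concave target and step size.

Existing coupling analyses start from an explicit source of contraction. Examples are curvature bounds (Eberle, 2016; Durmus and Moulines, 2019), drift and contraction estimates for probit models (Qin and Hobert, 2022), and Gaussian targets (Ceriani et al., 2024). Papp and Power (2026) obtain sharp efficiency bounds for lagged estimators, assuming that the coupling contracts. Such results show that both mixing and meeting are fast under a hypothesis. They do not, for general $\nu$, compare the meeting time with the unknown mixing time of the problem at hand.

### 1.3 Mixing Implies Meeting – At What Price?

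Let $t_{\rm mix}(x)=\min\{t:d_{\rm TV}(P^t(x,\cdot),\pi)\le1/4\}$. This is finite because $P$ has a positive transition density, and it is at least one. Our benchmark is its median:

$$
T=\min\bigl\{t:\ \pi\{x:t_{\rm mix}(x)\le t\}\ge 1/2\bigr\},\qquad W=T\log\log(16d)+\log d.\tag{1.3}
$$

We couple the first draw in (1.2) by common random numbers and the second by maximal reflection. Our main result, Theorem 2, is that from any initial pair with marginal laws $\mu$ and $\mu'$,

$$
\Pr(\tau>k+t)\ \le\ d_{\rm TV}(\mu P^k,\pi)+d_{\rm TV}(\mu'P^k,\pi)+Ce^{-ct/W}\qquad(k,t\ge0).\tag{1.4}
$$

Here and below, $c$ and $C$ are positive universal constants that may change from line to line. For $\mu'=\pi$, (1.4) reverses the coupling inequality, with constant one, after a delay of order $W$.

The proof counts the directions that common random numbers have not yet contracted. We show that about $T+\log m$ iterations reduce an effective number $m$ of such directions to $\sqrt m$, so that $\log\log d$ rounds suffice. This resembles the spectral profile method (Goel et al., 2006), with directions in place of states. The difficulty is that mixing is a statement about functions, and so it directly controls only those direction fields that are gradients.

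Section 2 proves (1.4) and applies it to (1.1). Section 3 constructs the coupling, Section 4 gives examples, and Section 5 lists what remains open.

## 2. From the Mixing Time to the Meeting Time

### 2.1 The Standard Coupling: Common Random Numbers and Reflection

Write $|\cdot|$ for the Euclidean or Frobenius norm, and $|\cdot|_{\rm op}$ for the operator norm. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, also for vector and matrix fields, on which $P$ acts entrywise. The operator $P$ is self-adjoint with spectrum in $[0,1]$. Let $\gamma$ be its spectral gap, and let $p_t(x,\cdot)$ be the density of $P^t(x,\cdot)$ with respect to $\pi$.

The law $\pi$ has a smooth density $e^{-V}$. Each $\nu_x$ is 1-strongly log-concave, so it has covariance at most $I$ and the concentration of a standard Gaussian (Bakry et al., 2014). Thus $H(x):=\nabla^2V(x)=I-\mathrm{Cov}(\nu_x)$ satisfies $0\le H\le I$.

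We generate the first draw in (1.2) as $G(x,U)\sim\nu_x$. We require that $\Delta=G(x,U)-G(y,U)$ satisfy

$$
|\Delta|\le|x-y|,\qquad \mathrm E|\Delta|^2\le\mathrm E[(x-y)\cdot\Delta]\qquad\text{for all }x,y.\tag{2.1}
$$

Section 3 shows that such a $G$ exists for every $\nu$. For probit models it is ordinary inverse-transform sampling.

The *standard coupling* moves $(x,y)$ as follows. Set $S=G(x,U)$, $S'=G(y,U)$, and $X'=S+\xi$ with $\xi\sim N(0,I)$. With probability $\min\{1,e^{(|\xi|^2-|X'-S'|^2)/2}\}$, set $Y'=X'$. Otherwise set $Y'=S'+\xi-2(e\cdot\xi)e$, where $e=(S-S')/|S-S'|$. The second step is the reflection-maximal coupling (Bubley et al., 1998; Jacob et al., 2020). Given $(S,S')$, the innovation $\xi'=Y'-S'$ is standard normal and differs from $\xi$ only along $e$.

Let $F_t$ be the composition of $t$ independent maps $x\mapsto G(x,U_s)+\xi_s$. It is 1-Lipschitz. By Rademacher's theorem, the Jacobian $A=\nabla_xG(x,U)$ exists almost surely for almost every $x$. Differentiating $\mathrm E\,G(x,U)=x-\nabla V(x)$, and letting $y\to x$ in (2.1), gives

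$$
|A|_{\rm op}\le1,\qquad \mathrm E[A]=I-H(x),\qquad \mathrm E[A^\top A]\le I-H(x).\tag{2.2}
$$

We also use

$$
\langle f,(I-P)f\rangle\le\|\nabla f\|^2,\qquad \|\nabla Pf\|^2\le\langle f,(P-P^2)f\rangle.\tag{2.3}
$$

The first is the Gaussian Poincaré inequality, applied given $S$. For the second, put $\bar f(s)=\mathrm Ef(s+\xi)$. Then $\nabla Pf(x)=\mathrm{Cov}_{\nu_x}(\bar f(S),S)$, whose squared norm is at most $\mathrm{Var}_{\nu_x}\bar f$. Integrating over $x$ proves the claim for bounded $f$, and it extends to $L^2(\pi)$ by approximation.

Finally, the Cauchy–Schwarz inequality, applied column by column, gives for any random vectors $Y$ and $Z$

$$
|\mathrm E[YZ^\top]|^2\le|\mathrm E[YY^\top]|_{\rm op}\ \mathrm E|Z|^2.\tag{2.4}
$$

The next lemma collects familiar consequences of nonexpansiveness. Part (ii) is a Harnack inequality in the manner of Wang (1997) and Feldman et al. (2018). For part (iii), compare Durmus and Moulines (2019).

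**Lemma 1.** *Let $t\ge1$.*

*(i) If $f$ is 1-Lipschitz, then so is $P^tf$, and $\mathrm E_x\,e^{\theta\{f(X_t)-P^tf(x)\}}\le e^{t\theta^2}$ for all real $\theta$. In particular, $\mathrm{Var}_xf(X_t)\le2t$.*

*(ii) For $f\ge0$, $\{P^tf(y)\}^2\le e^{|x-y|^2/t}\,P^t(f^2)(x)$.*

*(iii) The standard coupling started at $(x,y)$ meets by time $t$ with probability at least $2\Phi(-|x-y|/(2\sqrt t))$, where $\Phi$ is the standard normal distribution function.*

*Proof.* (i) We have $P^tf(x)=\mathrm Ef(F_t(x))$, which gives the first claim. Each of the two draws in (1.2) contributes a factor of at most $e^{\theta^2/2}$ to the moment generating function of a 1-Lipschitz function. Apply this to the martingale $P^{t-s}f(X_s)$.

(ii) Drive $Y$ from $y$ by $(U_s,\xi_s)$, and $X$ from $x$ by $(U_s,\xi_s+a_s)$. Here $a_s$ is $G(Y_{s-1},U_s)-G(X_{s-1},U_s)$, shortened if necessary to length $|x-y|/t$. Then $X_t=Y_t$. Under the density $R=\exp\{-\sum_s(a_s\cdot\xi_s+|a_s|^2/2)\}$, the process $X$ is a $P$-chain. Now use $\{\mathrm Ef(Y_t)\}^2\le\mathrm E[Rf^2(X_t)]\,\mathrm E[1/R]$ and $\mathrm E[1/R]\le e^{|x-y|^2/t}$.

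(iii) Let $r=|S-S'|$. On the event of not meeting, $\zeta=e\cdot\xi$ has subdensity $\{\Phi'(\zeta)-\Phi'(\zeta+r)\}_+$, and the new distance is $r+2\zeta$. This is the time-one law of a Brownian motion with variance rate 4, started at $r$ and absorbed at zero. The first draw does not increase the distance, and the Brownian survival probability is increasing in $r$. The claim follows by induction on $t$. ∎

### 2.2 What Total Variation Mixing Provides

Let $C_P$ be the smallest constant such that $\mathrm{Var}_\pi f\le C_P\|\nabla f\|^2$ for all $f$. In particular, $\mathrm{Cov}(\pi)\le C_PI$. We use the following theorem of Milman (2010, 2011): *if $\pi$ is log-concave, and the $\rho$-neighborhood of every set of measure at least $1/2$ has measure at least $5/8$, then $C_P\le C\rho^2$.*

**Lemma 2.** *(i) $C_P\le1/\gamma\le1+C_P\le CT$.*

*(ii) If $t\ge t_{\rm mix}(x)$, then $\|p_{9t}(y,\cdot)\|\le5e^{|x-y|^2/(4t)}$ for all $y$.*

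*Proof.* (i) The first part of (2.3) gives $C_P\le1/\gamma$. The second gives $P^2\le C_P(P-P^2)$ on mean-zero functions, so $1/\gamma\le1+C_P$.

Next fix $x$ with $t_{\rm mix}(x)\le T$, and let $f$ be the distance to a set of $\pi$-measure at least $1/2$. Under $P^T(x,\cdot)$, the function $f$ vanishes with probability at least $1/4$ and has variance at most $2T$. By Chebyshev's inequality, $P^T(x,\{f\ge C\sqrt T\})\le1/8$. Hence $\pi\{f\ge C\sqrt T\}\le3/8$, and Milman's theorem applies.

(ii) Let $f\ge0$ with $\|f\|=1$, and let $\rho$ be the distance to the set $\{P^{8t}(f^2)\le4\}$. Lemma 1(ii) gives $P^{8t}f\le2e^{\rho^2/(16t)}$. The set has $\pi$-measure at least $3/4$, so $\rho$ vanishes with $P^t(x,\cdot)$-probability at least $1/2$. Its mean under that law is therefore at most its standard deviation. By Lemma 1(i),

$$\bar\rho:=P^t\rho(y)\le\sqrt{2t}+|x-y|.$$

Taking $\theta=\zeta/(2\sqrt t)$ in Lemma 1(i) and averaging over $\zeta\sim N(0,1)$ gives $\mathrm E_y\,e^{\{\rho(X_t)-\bar\rho\}^2/(8t)}\le\sqrt2$. Consequently,

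$$
P^{9t}f(y)\le2\sqrt2\,e^{\bar\rho^2/(8t)}\le2\sqrt{2e}\;e^{|x-y|^2/(4t)}.
$$

Take the supremum over $f$. ∎

From now on, let

$$g(x)=T^{-1/2}\,\mathrm{dist}(x,\{t_{\rm mix}\le T\}).$$

Then $|\nabla g|\le T^{-1/2}$, and $g$ vanishes on a set of measure at least $1/2$. The latter implies $\|g\|^2\le2\mathrm{Var}_\pi g$ and $\|g^2\|^2\le2\mathrm{Var}_\pi(g^2)$. Lemma 2 therefore gives

$$
\|g\|+\|g^2\|\le C,\qquad \|p_{9T}(x,\cdot)\|^2\le25e^{g(x)^2/2}.\tag{2.5}
$$

### 2.3 Counting the Slow Directions

For a field $u$ of $d\times d$ matrices, define the energy

$$\mathcal E(u)=\|\nabla u\|^2+\|H^{1/2}u\|^2.$$

If $|u|_{\rm op}\le1$ everywhere, then $\|u\|^2\in[0,d]$ is an effective number of directions. Low energy means that these directions vary slowly and feel little curvature.

For a vector field $v$, let $\delta v=\nabla V\cdot v-\mathrm{div}\,v$, so that $\langle v,\nabla f\rangle=\langle\delta v,f\rangle$. For a matrix field, $\delta u$ is the vector obtained column by column. Two integrations by parts give Bochner's identity, $\|\delta v\|^2=\int\{\mathrm{tr}[(\nabla v)^2]+v\cdot Hv\}\,d\pi$. Hence

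$$\|\delta u\|^2\le\mathcal E(u).\tag{2.6}$$

As auxiliary tools we use two self-adjoint semigroups. The Langevin semigroup $Q_t$ acts on functions and has quadratic form $\|\nabla f\|^2$. The semigroup $R_t$ acts on columns and has quadratic form $\mathcal E$ (Helffer and Sjöstrand, 1994). Since $H$ is smooth and $0\le H\le I$, the following standard facts apply.

- **Feynman–Kac formula.** $R_tu(x)=\mathrm E_x[M_t^\top u(Z_t)]$, where $Z$ is the Langevin diffusion, $\dot M_t=-H(Z_t)M_t$, and $M_0=I$. As $|M_t|_{\rm op}\le1$, the semigroup preserves the bound $|u|_{\rm op}\le1$, and $|R_tu|\le Q_t|u|$.
- **Intertwining.** $\nabla Q_t=R_t\nabla$, and by duality $\delta R_t=Q_t\delta$.
- **Davies–Gaffney inequality** (Grigor'yan, 2009, Chapter 12). If $f$ vanishes off a set at distance at least $\rho$ from $E$, then $\|1_EQ_tf\|\le e^{-\rho^2/(4t)}\|f\|$.

The next lemma is the core of the paper. The dimension does not appear in it.

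**Lemma 3.** *Let $c_0=10^{-5}$ and $r\ge3$. Let $u$ be a Lipschitz matrix field with $|u|_{\rm op}\le1$ that vanishes on $\{g>r\}$. If*

$$\mathcal E(u)\le c_0\min\{1,r^2/T\}\,\|u\|^2,$$

*then $\|u\|^2\le e^{Cr^2}$.*

*Proof.* Put

$$m=\|u\|^2,\quad \vartheta=\min\{T,r^2\}\ge1,\quad \Lambda=c_0\vartheta/T,\quad \Omega=\{g\le2r\},\quad \kappa=25e^{2r^2}.$$

The hypothesis reads $\mathcal E(u)\le\Lambda m$. We may assume $m\ge2\kappa e^{r^2/2}/c_0$, since otherwise we are done.

Let $w=R_Tu$ and $f=\delta w=Q_T\delta u$. Then $|w|_{\rm op}\le1$. The function $t\mapsto\log\|R_tu\|^2$ is convex, with derivative $-2\mathcal E(R_tu)/\|R_tu\|^2$. Hence

$$\|w\|^2\ge me^{-2\Lambda T},\qquad \mathcal E(w)\le\Lambda\|w\|^2.\tag{2.7}$$

The Davies–Gaffney inequality and (2.6) give

$$\|1_{\Omega^c}w\|^2\le e^{-r^2/2}m,\qquad\|1_{\Omega^c}f\|^2\le e^{-r^2/2}\Lambda m.\tag{2.8}$$

*Step 1: $w$ is nearly divergence-free.* Let $\eta=\|f\|^2/(\Lambda m)\le1$. We claim that

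$$\eta\le2e^{-\vartheta/38}.\tag{2.9}$$

For a unit vector $e$ and $\psi\in L^2(\pi)$, the spectral theorem gives

$$\langle f\cdot e,\psi\rangle=\langle ue,\nabla Q_T\psi\rangle\le\|\nabla Q_T\psi\|\le T^{-1/2}\|\psi\|.$$

So the map $e\mapsto f\cdot e$, from $\mathbb R^d$ to $L^2(\pi)$, has operator norm at most $T^{-1/2}$. By (2.5), the operator $P^{9T}1_\Omega$ has squared Hilbert–Schmidt norm at most $\kappa$. Composing the two gives $\|P^{9T}(1_\Omega f)\|^2\le\kappa/T$. By (2.8) and our assumption on $m$,

$$\|P^{9T}f\|^2\le2\kappa/T+2e^{-r^2/2}\Lambda m\le3e^{-r^2/2}\Lambda m.\tag{2.10}$$

If $\eta<e^{-T}$, then (2.9) holds. Otherwise, convexity of $t\mapsto\log\|Q_t\delta u\|^2$ and (2.6) give

$$\lambda:=\frac{\|\nabla f\|^2}{\|f\|^2}\le\frac{\log(1/\eta)}{2T}\le\frac12.$$

By (2.3) and Jensen's inequality for the spectral measure of $P$,

$$\|P^{9T}f\|^2\ge(1-\lambda)^{18T}\|f\|^2\ge e^{-36T\lambda}\|f\|^2\ge\eta^{19}\Lambda m.$$

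Comparison with (2.10) proves (2.9).

*Step 2: the chain averages a nearly divergence-free field to something small.* Fix $z\in\Omega$. Let $\phi=p_{10T}(z,\cdot)$, and let $a$ be the mean of $P^{10T}(z,\cdot)$. Since $\phi=P^T[p_{9T}(z,\cdot)]$, (2.3) and (2.5) give

$$\|\phi\|^2\le\kappa,\qquad\|\nabla\phi\|^2\le\kappa\max_{0\le s\le1}s^{2T-1}(1-s)\le\frac{\kappa}{2T}.$$

Test the identity $f=\delta w$ against the coordinates of $\phi(x)(x-a)$. With $X\sim\pi$, this yields

$$
P^{10T}w(z)=\mathrm E\bigl[\phi(X)(X-a)f(X)^\top\bigr]-\mathrm E\bigl[(X-a)\{w(X)^\top\nabla\phi(X)\}^\top\bigr].\tag{2.11}
$$

To justify this, truncate each coordinate of $x-a$ and use dominated convergence. The passage to the limit is valid when $P^{10T}|f|^2(z)<\infty$, hence for almost every $z$.

Apply (2.4) to each term. By Lemma 1(i), $P^{10T}(z,\cdot)$ has covariance at most $20T\,I$. So the first term has squared norm at most $20T\,P^{10T}|f|^2(z)$.

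For the second term, $|a-\mathrm EX|^2=|\mathrm E[(X-\mathrm EX)\phi(X)]|^2\le C_P\kappa$. Also, $|w^\top\nabla\phi|\le|\nabla\phi|$ pointwise, which is what keeps the dimension out. The squared norm of this term is thus at most $C_P(1+\kappa)\kappa/(2T)\le C\kappa^2$, by Lemma 2(i). Integrating over $z\in\Omega$ gives

$$\|1_\Omega P^{10T}w\|^2\le40T\|f\|^2+C\kappa^2.\tag{2.12}$$

*Step 3: a low-energy field survives this averaging.* By (2.3), (2.7), and Jensen's inequality,

$$(1-\Lambda)^{10T}\|w\|^2\le\langle w,P^{10T}w\rangle\le\|w\|\bigl(\|1_\Omega P^{10T}w\|+\|1_{\Omega^c}w\|\bigr).$$

Divide by $\|w\|$ and square. Using $1-\Lambda\ge e^{-2\Lambda}$, (2.7)–(2.9), and (2.12), we obtain

$$e^{-42c_0\vartheta}\le160c_0\vartheta e^{-\vartheta/38}+C\kappa^2/m+2e^{-r^2/2}.$$

Multiply by $e^{42c_0\vartheta}\le e^{\vartheta/76}$. The first and last terms on the right are then each below $1/4$. Hence $m\le C\kappa^2e^{r^2/76}\le e^{Cr^2}$. ∎

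### 2.4 Deriving the Contraction of Common Random Numbers

Let $X\sim\pi$, $X'=G(X,U)+\xi$, and $A=\nabla_xG(X,U)$. Call a symmetric matrix field $N$ *admissible* if $0\le N\le I$. Define

$$\mathcal AN(x')=\mathrm E[AN(X)A^\top\mid X'=x'],\qquad \mathcal A^*N(x)=\mathrm E[A^\top N(X')A\mid X=x].$$

These are mutually adjoint contractions of $L^2(\pi)$, and both preserve admissibility. Put $\mathcal A_rN=\mathcal A(1_{\{g\le r\}}N)$.

**Lemma 4.** *There are universal constants $c_1\in(0,1)$ and $C_1\ge1$ such that, for $r\ge3$ and admissible $N$,*

$$\max\{\|\mathcal A_rN\|^2,\|\mathcal A_r^*N\|^2\}\le\max\{e^{C_1r^2},(1-\theta_r)\|N\|^2\},\qquad\theta_r=c_1\min\{1,r^2/T\}.$$

*Proof.* We first show that a field which loses little norm is close to one of low energy. Let

$$D=\|N\|^2-\|\mathcal AN\|^2,\qquad h=\|H^{1/2}N\|^2,\qquad Z=AN(X)A^\top.$$

By (2.2), $\mathrm E|Z|^2\le\mathrm E|AN(X)|^2\le\|N\|^2-h$. Since $\mathcal AN(X')=\mathrm E[Z\mid X']$, it follows that

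$$D\ge h+\mathrm E|Z-\mathcal AN(X')|^2.$$

Also by (2.2), $\mathrm E[(I-A)^\top(I-A)\mid X]\le H(X)$. Writing $N-Z=(I-A)N+AN(I-A)^\top$, we get $\mathrm E|N(X)-Z|^2\le4h$. Therefore

$$\mathrm E|N(X)-\mathcal AN(X')|^2\le\bigl(2\sqrt h+\sqrt{D-h}\bigr)^2\le5D.$$

The best predictor of $N(X)$ from $X'$ is $PN(X')$, so $\langle N,(I-P^2)N\rangle\le5D$. Both $(I-P)^2$ and $P-P^2$ are at most $I-P^2$. With (2.3) and $H\le I$, this gives

$$\|N-PN\|^2\le5D,\qquad\mathcal E(PN)\le5D+2h+10D\le17D.\tag{2.13}$$

Take $c_1=c_0/88$. Suppose that $N$ vanishes on $\{g>r\}$ and that $D<\theta_r\|N\|^2$. Let $u=\chi PN$, where $\chi=\min\{1,(r+1-g)_+\}$. This field is Lipschitz, satisfies $|u|_{\rm op}\le1$, and vanishes on $\{g>r+1\}$.

Since $u-N=\chi(PN-N)$, we have $\|u\|^2\ge\|N\|^2/2$. Moreover, $|\nabla\chi|\le1_{\{g>r\}}$ almost everywhere, and $PN=PN-N$ on that set. So

$$\mathcal E(u)\le2\mathcal E(PN)+2\|N-PN\|^2\le44D\le c_0\min\{1,r^2/T\}\|u\|^2.$$

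Lemma 3, with $r+1$ in place of $r$, gives $\|N\|^2\le e^{C_1r^2}$. We have shown that, for admissible $N$ vanishing on $\{g>r\}$,

$$\|N\|^2>e^{C_1r^2}\quad\Longrightarrow\quad\|\mathcal AN\|^2\le(1-\theta_r)\|N\|^2.\tag{2.14}$$

For general admissible $N$, applying (2.14) to $1_{\{g\le r\}}N$ proves the claim for $\mathcal A_r$. For the adjoint, let $N'=\mathcal A_r^*N$, which vanishes on $\{g>r\}$. If $\|N'\|^2>e^{C_1r^2}$, then (2.14) gives $\|N'\|^2=\langle\mathcal AN',N\rangle\le(1-\theta_r)^{1/2}\|N'\|\|N\|$, as required. ∎

**Theorem 1.** *Let $X$ and $Z$ be independent draws from $\pi$, independent of the maps $F_t$. For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that*

$$\Pr\{|F_t(X)-F_t(Z)|>\sqrt t\}\le\eta\qquad\text{for all }t\ge C_\eta W.$$

*Proof.* Fix $r_*\ge3$, to be chosen in terms of $\eta$, and write $X_t=F_t(X)$.

*Step 1: repeated square roots.* Let $\rho_j^2=2^jr_*^2$, and let $j_*$ be the least $j\ge0$ with $2C_1\rho_j^2\ge\log d$. Put $n_j=\lceil(C_1/c_1)\max\{\rho_j^2,T\}\rceil$. Then

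$$(1-\theta_{\rho_j})^{n_j}\le e^{-C_1\rho_j^2},\qquad n:=\sum_{j=0}^{j_*}n_j\le Cr_*^2W.$$

By Lemma 4, $n_j$ applications of $\mathcal A_{\rho_j}$, or of its adjoint, reduce a squared norm of at most $e^{2C_1\rho_j^2}$ to at most $e^{C_1\rho_j^2}$.

Let $r_0,\ldots,r_{n-1}$ list $\rho_{j_*},\ldots,\rho_0$ in this order, with $\rho_j$ repeated $n_j$ times. Extend the list by $r_{2n-1-t}=r_t$, and define

$$\Gamma(x)=\max_{0\le t<2n}\frac{g(F_t(x))}{r_t},\qquad F=F_{2n}.$$

Each $X_{t-1}$ has a density and is independent of $U_t$. So the chain rule holds almost surely, and $\nabla F(X)$ is the product of the one-step Jacobians. The Markov property now gives

$$
\mathrm E\bigl[|\nabla F(X)|^2\,1_{\{\Gamma(X)\le1\}}\bigr]
=\bigl\langle\mathcal A^*_{r_n}\cdots\mathcal A^*_{r_{2n-1}}I,\ \mathcal A_{r_{n-1}}\cdots\mathcal A_{r_0}I\bigr\rangle\le e^{C_1r_*^2}.\tag{2.15}
$$

Indeed, $\|I\|^2=d$, so both fields in the inner product have squared norm at most $e^{C_1r_*^2}$.

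*Step 2: the restriction is rarely active.* We use the forward–backward martingale device of Lyons and Zheng (1988). For $\psi=g^2$, let

$$D_s=\psi(X_s)-P\psi(X_{s-1}),\qquad D_s'=\psi(X_{s-1})-P\psi(X_s).$$

These are forward and backward martingale differences, respectively. Each has second moment $\langle\psi,(I-P^2)\psi\rangle\le2\|\nabla\psi\|^2\le C/T$, by (2.3) and (2.5). Since

$$\psi(X_t)\le(\psi+P\psi)(X_t)=(\psi+P\psi)(X_0)+\sum_{s=1}^t(D_s-D_s'),$$

Doob's inequality gives $\mathrm E\max_{s\le t}g(X_s)^4\le C(1+t/T)$. Apply this on each stretch where $r_t$ is constant, noting that $n_j/T\le C\rho_j^2$. We get

$$\mathrm E\,\Gamma(X)^4\le C\sum_j\rho_j^{-2}\le C/r_*^2.\tag{2.16}$$

*Step 3: from derivatives to distances.* Condition on the maps. Put

$$a=\int F\,d\pi,\quad \sigma=\|F-a\|,\quad p=\pi\{\Gamma>1/2\},\quad\chi=\min\{1,(2-2\Gamma)_+\}.$$

Every $F_t$ is 1-Lipschitz, so $|\nabla\chi|\le2/(r_*\sqrt T)$. By the Poincaré inequality, the $L^2(\pi)$ distance of $\chi(F-a)$ from its mean is at most

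$$\sqrt{C_P}\,\bigl\{\|1_{\{\Gamma\le1\}}\nabla F\|+2\sigma/(r_*\sqrt T)\bigr\}.$$

The scalar function $|F-a|$ is 1-Lipschitz, so it has variance at most $C_P$, and its mean is at most $\sigma$. Hence $\|(1-\chi)(F-a)\|\le\sigma\sqrt p+\sqrt{C_P}$.

By the triangle inequality, $\sigma$ is at most the sum of these two bounds. By Lemma 2(i), $2\sqrt{C_P/T}\le r_*/4$ once $r_*$ exceeds a universal constant. On the event $\{p\le1/16\}$ we then have

$$\sigma\le2\sqrt{C_P}\,\bigl(1+\|1_{\{\Gamma\le1\}}\nabla F\|\bigr).$$

By (2.16), we can choose $r_*$, depending only on $\eta$, so that $\Pr(p>1/16)\le\eta/2$. By (2.15),

$$\mathrm E\bigl[|F(X)-F(Z)|^2\,1_{\{p\le1/16\}}\bigr]=2\,\mathrm E\bigl[\sigma^21_{\{p\le1/16\}}\bigr]\le CTe^{C_1r_*^2}.$$

Distances do not increase after time $2n$, and $T\le W$. Markov's inequality completes the proof. ∎

### 2.5 Reversing the Coupling Inequality

**Theorem 2.** *Let $\nu$ be any log-concave law, and let $G$ satisfy (2.1). Start the standard coupling from any joint law with marginals $\mu$ and $\mu'$. Then its meeting time satisfies*

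$$\Pr(\tau>k+t)\le d_{\rm TV}(\mu P^k,\pi)+d_{\rm TV}(\mu'P^k,\pi)+Ce^{-ct/W}\qquad(k,t\ge0).$$

*Proof.* By the Markov property we may take $k=0$. Let $\eta=2^{-12}$. Choose $b=\lceil CW\rceil$ so that Theorem 1 applies at time $b$ and $(1-\gamma)^b\le\eta$. Lemma 2(i) makes this possible.

Call $x$ *good* if $\Pr\{|F_b(x)-F_b(Z)|>\sqrt b\}\le1/8$, where $Z\sim\pi$. The set $E$ of other points has $\pi(E)\le8\eta$. For good $x$ and $y$,

$$\Pr\{|F_b(x)-F_b(y)|>2\sqrt b\}\le1/4.$$

Run the standard coupling from such a pair, and build $F_s$ from the inputs $(U_s,\xi_s)$ of the first chain. Then $X_s=F_s(x)$, and

$$Y_s-F_s(y)=\{G(Y_{s-1},U_s)-G(F_{s-1}(y),U_s)\}+(\xi_s'-\xi_s).$$

Given the past and $U_s$, the last term has mean zero. Its second moment is at most 4, because the two innovations differ in one direction only. Thus $\mathrm E|Y_b-F_b(y)|^2\le4b$, and so $|X_b-Y_b|\le6\sqrt b$ with probability at least $1/2$. By Lemma 1(iii), a good pair meets within $2b$ steps with probability at least $q=\Phi(-3)$.

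Now consider $n$ consecutive blocks of length $2b$. By the strong Markov property, the probability that at least $n/2$ blocks start from a good pair, and yet the chains do not meet, is at most $(1-q)^{n/2}$. If fewer blocks start from a good pair, then one of the chains starts more than $n/4$ blocks in $E$.

For $s\ge b$, the operator $1_EP^s1_E$ has norm at most $\pi(E)+(1-\gamma)^s\le2^{-8}$. A stationary chain therefore starts $i$ specified blocks in $E$ with probability at most $2^{-8i}$. It starts more than $n/4$ blocks there with probability at most $2^n2^{-2n}$.

The path laws of our two chains are within $d_{\rm TV}(\mu,\pi)$ and $d_{\rm TV}(\mu',\pi)$ of the stationary path law. Hence

$$\Pr(\tau>2bn)\le d_{\rm TV}(\mu,\pi)+d_{\rm TV}(\mu',\pi)+(1-q)^{n/2}+2\cdot2^{-n}.$$

Take $n=\lfloor t/(2b)\rfloor$. ∎

### 2.6 Comparing the Bounds with the Truth

**Theorem 3.** *Start the sampler (1.2) at any point $x_0$.*

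*(i) Let $\alpha\in(0,1/4]$, $w=\lceil CW\log(1/\alpha)\rceil$, and $L\ge18\,t_{\rm mix}(x_0)+w$. Under the standard coupling, for every $k\ge0$,*

$$\epsilon_{k+w}\ \le\ B_{k+w,L}\ \le\ \mathrm E[J_{k+w,L}]\ \le\ \epsilon_k+\alpha.$$

*(ii) For every Markovian coupling, every $L\ge1$, and every $k<T$, we have $\mathrm E[J_{k,L}]\ge B_{k,L}>1/16$.*

*Proof.* (i) By (1.1), only the last inequality needs proof. Apply Theorem 2 with $\mu=\pi_L$ and $\mu'=\pi_0$ to each term $\Pr(\tau>k+w+jL)$, splitting the time as $(k+\lceil jL/2\rceil)+(w+\lfloor jL/2\rfloor)$. Since $\epsilon_t$ is nonincreasing,

$$\mathrm E[J_{k+w,L}]\le\epsilon_k+3\sum_{j\ge1}\epsilon_{\lceil jL/2\rceil}+C\sum_{j\ge0}e^{-c(w+\lfloor jL/2\rfloor)/W}.\tag{2.17}$$

Lemma 2(ii), with $x=y=x_0$, gives $\epsilon_{9t_{\rm mix}(x_0)+s}\le3e^{-\gamma s}$. So $\epsilon_{\lceil jL/2\rceil}\le3e^{-\gamma jw/2}$. Because $\gamma\ge c/W$, both sums in (2.17) are at most $Ce^{-cw/W}$. Their total contribution is at most $\alpha$ if the constant in $w$ is large enough.

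(ii) Let $\psi(x)=d_{\rm TV}(P^k(x,\cdot),\pi)$. By the coupling inequality, $|\psi(x)-\psi(y)|$ is at most the probability that the pair started at $(x,y)$ has not met after $k$ steps. Applying this at $(X_{(j+1)L},Y_{jL})$ gives

$$|\pi_{(j+1)L}(\psi)-\pi_{jL}(\psi)|\le\Pr(\tau>k+jL).$$

Summing over $j$, we get $\pi(\psi)\le\epsilon_k+\mathrm E[J_{k,L}]\le2\,\mathrm E[J_{k,L}]$. For $k<T$, (1.3) gives $\pi(\psi)>1/8$. Hence $\mathrm E[J_{k,L}]>1/16$.

It remains to show that $B_{k,L}\ge\min\{1,\mathrm E[J]\}$, where $J=J_{k,L}$. If $B_{k,L}<\mathrm E[J]$, there is a largest $j\ge1$ with $\Pr(J\le j)<\Pr(J\ge j)$. Terms $j$ and $j+1$ of $B_{k,L}$ then sum to $\Pr(J\le j)+\Pr(J\ge j+1)=1$. ∎

*Remark 1.* Suppose some Markovian coupling and lag certify an error $\alpha\le1/16$ at iteration $k_*$, by either bound in (1.1). Then $\epsilon_{k_*}\le\alpha$ and $k_*\ge T$. So the standard coupling certifies $2\alpha$ by iteration

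$$k_*+C\{k_*\log\log(16d)+\log d\}\log(1/\alpha).$$

This limits, problem by problem, what a cleverer Markovian coupling can gain.

*Remark 2.* Inequality (2.17) holds for every $\pi_0$. If $\sum_t\epsilon_t<\infty$, the conclusion of (i) therefore holds for all large $L$. Also, the L-lag unbiased estimator of $\pi(h)$ equals $h(X_{k+w})$ when $J_{k+w,L}=0$. Its bias correction is thus absent with probability at least $1-\epsilon_k-\alpha$.

*Remark 3.* The spectral gap alone gives a shorter argument, with $\log d$ in place of $\log\log d$. For a vector field $v$ and $X\sim\pi$, we have $\mathrm Ev(X)=\mathrm E[(X-\mathrm EX)\,\delta v(X)]$. With (2.6) and the Poincaré inequality, this gives $\|v\|^2\le2C_P\mathcal E(v)$. By (2.13), $\|\mathcal AN\|^2\le(1-c\gamma)\|N\|^2$ for all admissible $N$, and hence $\mathrm E|F_t(X)-F_t(Z)|^2\le2C_P\,d\,e^{-c\gamma t}$. Theorems 1, 2, and 3(i) therefore also hold with $W$ replaced by $\gamma^{-1}\log(2d)$.

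## 3. Construction and Implementation of the Coupling

### 3.1 Conditionally Independent Latent Variables

Suppose $(z,x)\in\mathbb R^n\times\mathbb R^d$ has a probability density proportional to

$$\exp\{-|z|^2/2+z\cdot Mx-|x|^2/2\}\prod_{i=1}^n\ell_i(z_i),\qquad|M|_{\rm op}\le1,\tag{3.1}$$

where each $\ell_i$ is log-concave. This density is log-concave, so $S=M^\top z$ has a log-concave law. Also $x\mid z\sim N(S,I)$. The two-block Gibbs sampler is therefore of the form (1.2).

Let $q_i(\theta,\cdot)$ be the quantile function of the density proportional to $e^{-(z_i-\theta)^2/2}\ell_i(z_i)$.

**Algorithm 1** (one coupled step from $(x,y)$).

1. Draw independent uniform variables $U_1,\ldots,U_n$.
2. Set $z_i=q_i((Mx)_i,U_i)$ and $z_i'=q_i((My)_i,U_i)$ for each $i$.
3. Draw $(X',Y')$ from the reflection-maximal coupling of $N(M^\top z,I)$ and $N(M^\top z',I)$.

The algorithm has no tuning parameter and uses no knowledge of $T$.

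To check (2.1), note that $q_i$ is nondecreasing in $\theta$, by the monotone likelihood ratio property. The variable $z_i-\theta$ has density proportional to $e^{-s^2/2}\ell_i(s+\theta)$. By log-concavity of $\ell_i$, this law decreases with $\theta$ in the likelihood ratio order. So $q_i$ is also 1-Lipschitz in $\theta$. With $\Delta=M^\top(z-z')$, it follows that

$$|\Delta|^2\le|z-z'|^2\le(z-z')\cdot M(x-y)=(x-y)\cdot\Delta,$$

which implies both parts of (2.1).

### 3.2 General Log-Concave Laws

**Proposition 1.** *For every log-concave $\nu$, there is a random map $G$ with $G(x,U)\sim\nu_x$ that satisfies (2.1).*

*Proof.* Suppose first that $\nu$ has density $e^{-\Psi}$ with $\nabla\Psi$ Lipschitz. Using one Brownian motion $\mathsf B$ for all $x$, solve

$$dS_t^x=\{x-S_t^x-\nabla\Psi(S_t^x)\}\,dt+\sqrt2\,d\mathsf B_t,\qquad S_0^x=0.$$

The law of $S_t^x$ tends to $\nu_x$. By convexity, $\Delta_t=S_t^x-S_t^y$ satisfies

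$$\tfrac12\tfrac{d}{dt}|\Delta_t|^2\le-|\Delta_t|^2+(x-y)\cdot\Delta_t.$$

Hence $|\Delta_t|\le|x-y|$ and $\int_0^t|\Delta_s|^2ds\le\int_0^t(x-y)\cdot\Delta_s\,ds$. So the map $x\mapsto S_s^x$, with $s$ uniform on $[0,t]$, satisfies (2.1).

These maps are 1-Lipschitz and their one-point laws converge. They are therefore tight for locally uniform convergence as $t\to\infty$. Any weak limit has the required marginals and satisfies (2.1). For general $\nu$, apply this to $\nu*N(0,\sigma^2I)$ and take a further weak limit as $\sigma\to0$. ∎

Unlike Algorithm 1, this is an existence result and not a practical recipe.

## 4. Two Examples

### 4.1 Mixing Time versus Relaxation Time: The Gaussian Case

Let $\nu=N(0,\mathrm{diag}(\sigma_1^2,\ldots,\sigma_d^2))$. The coordinates are independent autoregressions with coefficients $a_i=\sigma_i^2/(1+\sigma_i^2)$. Averaged over $x\sim\pi$, the Kullback–Leibler divergence of $P^t(x,\cdot)$ from $\pi$ is $-\frac12\sum_i\log(1-a_i^{2t})$.

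Take $\sigma_1^2\ge\log(16d)$ and $\sigma_i=1$ for $i>1$, so that one direction is slow. Then $\gamma^{-1}=1+\sigma_1^2$. The inequalities of Pinsker and Markov give $T\le C\sigma_1^2$, and Lemma 2 gives $T\ge c\sigma_1^2$. The spectral delay of Remark 3 is of order $T\log d$, whereas $W$ is of order $T\log\log d$. Thus the spectral bound does not imply Theorem 2.

### 4.2 A Guarantee for Every Data Set: Probit Regression

Let $D$ be an $n\times d$ design matrix. Let the coefficient $\beta$ have a Gaussian prior with mean $\beta_0$ and precision $Q$, or a flat prior ($Q=0$) with a proper posterior. Put

$$\Sigma=(D^\top D+Q)^{-1},\qquad x=\Sigma^{-1/2}\beta-\Sigma^{1/2}Q\beta_0,\qquad M=D\Sigma^{1/2}.$$

The augmented posterior of Albert and Chib (1993) then has the form (3.1). Each $\ell_i$ is an exponential function restricted to the half-line selected by the $i$th response. So Theorems 1–3 apply to Algorithm 1, with constants that do not depend on $n$, the design, the prior, or the responses.

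Lee and Zhang (2024) and Ascolani and Zanella (2025) bound the mixing time of this sampler uniformly over the responses. The latter authors also compute L-lag bounds, using a related coupling, and find that these depend strongly on the responses. For Algorithm 1, Theorem 3 says how such output can be read. A long certified burn-in means, up to the factors in Remark 1, that the sampler itself is slow on those data, either from the chosen start or from a typical one.

The form (3.1) also covers every density proportional to $e^{-z\cdot Kz/2}\prod_i\ell_i(z_i)$ with $K\ge0$ and log-concave $\ell_i$. Rescale so that $K\le I$, and take $M=(I-K)^{1/2}$. Examples are normal laws truncated to a box, and lasso posteriors with fixed hyperparameters.

## 5. Is the Iterated Logarithm Real?

Theorem 3 leaves a gap between $T$ and $T\log\log d+\log d$, and we do not know which end is right. The iterated logarithm counts the rounds in the proof of Theorem 1. A loss of the same form is unavoidable for the ordinary spectral profile (Kozma, 2007), so removing it may need a different method. The additive term arises because Lemma 4 never gains more than a constant factor in one iteration. Our constants are large, so the theorems are meant to interpret the empirical bounds (1.1), not to replace them.

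The scope is also limited to samplers of the form (1.2). It excludes Metropolis–Hastings kernels, and also the Pólya–Gamma sampler used by Craiu and Meng (2020), whose Gaussian update has a random covariance. Whether mixing implies meeting for that sampler is a natural next question.
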